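\documentclass[12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{Tight Bounds on the Gain of Adaptive Actions in Two Source Coding
Networks with a Side Information ``Vending Machine''}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adapting the actions that control a side information ``vending machine''
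(VM) to earlier measurements is known to be useless in several source
coding problems, including a cascade-broadcast problem with a common
reconstruction constraint. This paper determines how large the gain of
adaptation can be without that constraint, in two memoryless
finite-alphabet models. The first is the three-node cascade-broadcast
network with a VM at the intermediate node and no side information at the
end node. With the other rates, the distortions and the cost held fixed,
$r$ rounds of adaptation reduce the rate of the second hop by a factor of
at most $r$, and examples approach this factor for every $r$. No constant
therefore bounds the gain on this hop over all instances, although the
minimum sum-rate is never reduced. In the second model, one message is
broadcast to $L$ decoders that share a VM, and the actions adapt only to
measurements seen by all of them. Here the supremum of the ratio between
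the non-adaptive rate and the $r$-round rate is exactly $\min\{L,r\}$, and
it is approached with physically degraded side information. In neither
model can the actions be used to signal from one node to another.
\end{abstract}

\section{Introduction}

A side information ``vending machine'' (VM) \cite{PW} is a channel
$p(y|x,a)$ through which a decoder measures the source $X$ under the
control of a costly action $A$. A typical example is a node that queries a
remote data base. Such a node may issue all of its queries as soon as it
receives the encoder's message, or it may wait for some answers before
choosing the next queries. Actions of the second kind are called
\emph{adaptive}. Each round of waiting adds delay, so one would like to
know how much rate a given number of rounds can save.

Ahmadi, Choudhuri, Simeone and Mitra \cite{ACSM} found that the saving is
zero in two multi-hop models. One is a cascade-broadcast network in which
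Node 1 observes the source, Node 2 operates the VM and acts as a relay, and
Node 3 has no side information. Their result for this network
\cite[Proposition 5]{ACSM} assumes the common reconstruction (CR)
constraint of \cite{Steinberg}, under which Node 1 must be able to
reproduce the estimates of both decoders. They do not treat adaptive
actions for two decoders that obtain different side information from the
VM, and they point out that the definition is itself an issue in that case
\cite[Sec.~IV]{ACSM}. We show that their conclusion extends neither to the
same network without CR nor to decoders that share a VM without CR, and we
find the exact worst-case loss of non-adaptive actions in both cases.

\subsection{Related Work}

Permuter and Weissman characterized the point-to-point
rate-distortion-cost function for non-adaptive actions and asked whether
adaptation could lower it \cite[Sec.~II-B]{PW}. Choudhuri and Mitra gave a
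negative answer \cite{CM}. Besides the cascade results of \cite{ACSM},
the same answer was obtained by Ahmadi and Simeone \cite{AS} for two-way
communication, also in the presence of an additional decoder without side
information. For sources with in-block memory and causal reconstruction,
adaptation across blocks is likewise useless \cite{Simeone}. A gain does
appear when a second decoder observes the actions
\cite[Remark 1]{AASP}, because the actions then form a communication link
over which the first decoder can forward its measurements. We are not aware
of an earlier example of a gain for memoryless decoder-side VMs in which
this form of signaling is impossible, or of a tight bound on such a gain.

Broadcasting to several decoders that share a VM was studied for
non-adaptive actions by Chia, Asnani and Weissman \cite{CAW}. In
particular, \cite[Proposition 1]{CAW} extends the Heegard--Berger formula
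\cite{HB} to two decoders with degraded action-dependent side information.
For the lossy cascade-broadcast network without CR, no general
characterization of the rate region is available (see \cite{VTD,ACSM}). Our
upper bounds do not need one, since they convert an arbitrary adaptive code
into a non-adaptive code.

The conversions use the layered code of \cite{PW} and an auxiliary variable
taken from \cite[Appendix A]{AS}. Running a code on one real block while
simulating the others is the embedding idea behind direct-sum theorems in
communication complexity \cite{BBCR}. The codes in our examples broadcast
parities, as do the modulo-sum schemes of \cite{CAW}.

\subsection{Contributions}

All alphabets are finite, sources and VMs are memoryless, and no CR
constraint is imposed. Our results are as follows.
\begin{itemize}
\item \emph{Cascade-broadcast source coding with a VM at Node 2 and no side
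information at Node 3} (Sec.~\ref{sec:relay}): Let $R_1$ and $R_2$ be the
rates of the two hops and $R_b$ the broadcast rate. If $(R_1,R_2,R_b)$ is
achievable with $r$ rounds, then $(R_1,rR_2,R_b)$ is achievable without
adaptation. For every $r$, we construct examples showing that the factor
$r$ cannot be lowered. Thus, in the network of
\cite[Proposition 5]{ACSM} and with the same definition of adaptive
actions, removing CR turns no gain into a gain in $R_2$ that is unbounded
over instances. Moreover, each additional round strictly enlarges the
region of some instance. The minimum sum-rate, by contrast, is never
reduced.
\item \emph{Broadcast source coding with a VM shared by $L$ decoders}
(Sec.~\ref{sec:shared}): There is a single broadcast message, and the
actions depend on it and on the past measurements common to all decoders.
We prove that $r$ rounds reduce the rate by a factor of at most
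$\min\{L,r\}$, and that this factor is best possible even for physically
degraded side information. In particular, adaptive actions can beat the
rate in \cite[Proposition 1]{CAW} by any factor below two, and never by
more than two.
\end{itemize}

Logarithms are to base two, and $[1,n]=\{1,\ldots,n\}$. We write
$X^n=(X_1,\ldots,X_n)$, and $X^{n\setminus i}$ for this sequence with $X_i$
removed. When $[1,n]$ is divided into consecutive intervals, $\bX_j$ is the
part of $X^n$ in the $j$th interval, while $\bX_{<j}$, $\bX_{>j}$ and
$\bX_{\neq j}$ are the parts before, after and outside it. The complement
of a bit $s$ is $\bar s$, and $\oplus$ is bitwise addition modulo two.

\section{Cascade-Broadcast Source Coding with a Vending Machine at Node 2}
\label{sec:relay}

This section treats the network of \cite[Fig.~5]{ACSM}. We define codes
with a given number of rounds, bound their gain over non-adaptive codes,
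and then show by an example that the bound is tight.

\subsection{System Model}

Node 1 observes an i.i.d.\ sequence $X^n$ with probability mass function
(pmf) $p(x)$. It has a link of rate $R_1$ to Node 2 and a broadcast link of
rate $R_b$ to Nodes 2 and 3. Node 2 operates a memoryless VM $p(y|x,a)$ and
has a link of rate $R_2$ to Node 3. An \emph{instance} consists of these
two pmfs, finite nonnegative distortion functions $d_1(x,\hat x_1)$ and
$d_2(x,\hat x_2)$, a finite nonnegative cost function $\Lambda(a)$, and
target values $(D_1,D_2,\Gamma)$.

\begin{defn}
An $r$-round $(n,R_1,R_2,R_b)$ code consists of a fixed partition of
$[1,n]$ into $r$ consecutive, possibly empty, intervals, called rounds, and
of functions that produce the messages
\[
(M_1,M_b)=\mathrm g_1(X^n),\qquad M_2=\mathrm g_2(M_1,M_b,Y^n),
\]
the actions
\begin{equation}
\bA_j=\ell_j(M_b,\bY_{<j}),\qquad j\in[1,r],\label{eq:action}
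\end{equation}
and the estimates of Node 2 and Node 3,
\[
\hat X_1^n=\mathrm h_1(M_1,M_b,Y^n),\qquad
\hat X_2^n=\mathrm h_2(M_2,M_b).
\]
The messages $M_1$, $M_2$ and $M_b$ take at most $2^{nR_1}$, $2^{nR_2}$ and
$2^{nR_b}$ values, respectively.
\end{defn}

\begin{defn}\label{def:region}
A triple $(R_1,R_2,R_b)$ is achievable with $r$ rounds if, for every
$\epsilon>0$ and all large $n$, some $r$-round code with these rates
satisfies
\begin{equation}
\frac1n\sum_{i=1}^n\E[\Lambda(A_i)]\le\Gamma+\epsilon,\qquad
\frac1n\sum_{i=1}^n\E[d_l(X_i,\hat X_{li})]\le D_l+\epsilon
\label{eq:constraints}
\end{equation}
for $l=1,2$. The closure of the set of these triples is $\cR_r$. The region
$\cR_\infty$ is defined in the same way with no limit on the number of
rounds.
\end{defn}

Thus $\cR_1$ is the non-adaptive region, while $\cR_\infty$ corresponds to
actions $A_i=\ell_i(M_b,Y^{i-1})$, as in \cite[Sec.~IV]{ACSM}. For given
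$R_1$ and $R_b$, we write
\[
\rho_r=\inf\{R_2:(R_1,R_2,R_b)\in\cR_r\}.
\]

\subsection{An Upper Bound on the Gain}

\begin{prop}\label{prop:relay-upper}
For every instance, the following hold.
\begin{enumerate}
\item[(a)] If $r$ is finite and $(R_1,R_2,R_b)\in\cR_r$, then
$(R_1,rR_2,R_b)\in\cR_1$.
\item[(b)] If $(R_1,R_2,R_b)\in\cR_\infty$, then
$(R_1,0,R_b+R_2)\in\cR_1$.
\end{enumerate}
\end{prop}

\begin{rem}
By part (b), adaptation does not reduce the minimum of $R_1+R_2+R_b$, and
it is useless when $R_2=0$. The case $R_1=R_2=0$ also follows from
\cite[Proposition 3]{AS}.
\end{rem}

The proof is in Appendix A. The non-adaptive code imitates each round of
the adaptive code on a separate part of the source. A base layer supplies a
simulated past, which fixes the actions. A refinement layer allows Node 2
to simulate the future and hence to compute $M_2$. The layers for all $r$
rounds together fit in the original rates of Node 1, but a message $M_2$
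must be sent for each round.

\subsection{Example: A Tree-Structured Data Base}\label{sub:tree}

Fix integers $r\ge2$ and $m,q\ge1$, and let $K=2^{r-1}$. A source symbol is
a table $X=(B_t,C_t)_{t\in\{0,1\}^{r-1}}$ of $K$ records. Record $t$ has an
$m$-bit \emph{value} $B_t$ and a $q$-bit \emph{tag} $C_t$, and all bits are
independent and uniform.

Node 2 needs all the values: $d_1=0$ if $\hat x_1=(B_t)_t$, and $d_1=1$
otherwise. Node 3 needs any one complete record. Its estimate is a triple
$(t,b,c)$, with $d_2=0$ if $(b,c)=(B_t,C_t)$ and $d_2=1$ otherwise. We set
$D_1=D_2=0$.

An action is a binary string $a$ of length between $0$ and $r-1$. For a bit
$s$, define two sets of records. If $a$ has length less than $r-1$, let
\[
\cP(a,s)=\{t:t\text{ begins with }as\},\qquad
\cQ(a,s)=\{t:t\text{ begins with }a\bar s\}.
\]
If $a$ has length $r-1$, let $\cP(a,s)=\cQ(a,s)=\{a\}$. In both cases,
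\begin{equation}
\cP(a,s)=\cQ(a,\bar s).\label{eq:flip}
\end{equation}
The VM draws a fresh uniform bit $S$ and returns
\[
Y=\bigl(S,\ (B_t)_{t\in\cQ(a,S)},\ (C_t)_{t\in\cP(a,S)}\bigr).
\]
The cost is the number of values returned, $\Lambda(a)=|\cQ(a,0)|$, and the
budget is $\Gamma=K/r$. Let
\[
R^*=m(K-\Gamma)=mK(r-1)/r
\]
be the number of value bits per sample that Node 2 cannot afford to buy.

\begin{prop}\label{prop:relay-example}
For this instance,
\begin{equation}
\Bigl(0,\ q+\frac{m+r-1}{r},\ R^*\Bigr)\in\cR_r.\label{eq:tree-ach}
\end{equation}
Conversely, if $(R_1,R_2,R_b)\in\cR_1$, then $\Delta=R_1+R_b-R^*$ is
nonnegative and
\begin{equation}
R_2\ge(m+q)\Bigl(1-\frac{\Delta}{q}\Bigr).\label{eq:tree-conv}
\end{equation}
\end{prop}

The converse is proved in Appendix B. For achievability, take rounds of
equal length and form groups $X^{(1)},\ldots,X^{(r)}$ consisting of one
sample from each round. Fewer than $r$ samples are left over, and they can
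be ignored. Each group is coded as follows.

Node 1 broadcasts $B_t^{(j)}\oplus B_t^{(j+1)}$ for all $t$ and all $j<r$.
This takes $(r-1)mK=rR^*$ bits. Given the broadcast message, any one of
$B_t^{(1)},\ldots,B_t^{(r)}$ determines the others. Node 2 follows the bits
drawn by the VM down the tree, choosing
\[
A^{(j)}=S^{(1)}\cdots S^{(j-1)},\qquad j\in[1,r].
\]
Let $T=A^{(r)}$, and let $\cP^{(j)}$ and $\cQ^{(j)}$ be the sets obtained
for sample $j$. A string $t\ne T$ belongs to $\cQ^{(j)}$ exactly when $j$
is the first position in which it differs from $T$, and
$\cQ^{(r)}=\{T\}$. The sets $\cQ^{(j)}$ therefore partition the $K$
indices. Hence the cost of the group is $K=r\Gamma$, and Node 2 recovers
every value of every sample.

The sets $\cP^{(j)}$, on the other hand, all contain $T$, so Node 2 knows
the tags $C_T^{(1)},\ldots,C_T^{(r)}$. It sends these tags, the index $T$
and the single value $B_T^{(r)}$, using $rq+(r-1)+m$ bits. Node 3 obtains
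the other $r-1$ values from the broadcast message and outputs
$(T,B_T^{(j)},C_T^{(j)})$ for sample $j$. No errors occur, which proves
(\ref{eq:tree-ach}).

\begin{cor}\label{cor:relay}
For every finite $r\ge2$, the supremum of $\rho_1/\rho_r$, over all
instances and all $(R_1,R_b)$ with $0<\rho_r<\infty$, equals $r$. Moreover,
some instance has $\cR_{r-1}\neq\cR_r$. There is no constant $c$ such that
$\rho_1\le c\rho_\infty$ for all instances and all $(R_1,R_b)$.
\end{cor}
\begin{IEEEproof}
Proposition \ref{prop:relay-upper}(a) gives $\rho_1\le s\rho_s$ for every
finite $s$. In the example, take $q=1$, $R_1=0$ and $R_b=R^*$. Then
\[
\rho_1\ge m+1,\qquad \rho_{r-1}\ge\frac{m+1}{r-1},\qquad
\frac{m+1}{r}\le\rho_r\le\frac{m+2r-1}{r}.
\]
Letting $m\to\infty$ gives the first two claims. The third follows because
$\rho_\infty\le\rho_r$ and $r$ is arbitrary.
\end{IEEEproof}

\begin{rem}
A strict gain occurs already with six bits per source symbol. For $r=2$,
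$m=2$, $q=1$ and $(R_1,R_b)=(0,2)$, we have $\rho_2\le5/2$ and
$\rho_1\ge3$. There is no conflict with \cite[Proposition 5]{ACSM}, since
Node 1 does not know $T$ and the code therefore violates CR.
\end{rem}

\begin{rem}
By Proposition \ref{prop:relay-upper}(b), the gain disappears if the
non-adaptive code is given extra broadcast rate equal to the adaptive rate
$R_2$. A small constant fraction of this extra rate does not suffice. For
$m=rq$, the triple $(0,3q,R^*)$ is in $\cR_r$, whereas a non-adaptive code
with $\Delta\le q/2$ needs $R_2\ge(r+1)q/2$. An allowance of one sixth of
the rate $3q$ thus still leaves a loss by a factor of at least $(r+1)/6$.
\end{rem}

\section{Broadcast Source Coding with a Shared Vending Machine}
\label{sec:shared}

We now let several decoders obtain side information from the VM. In this
setting adaptation can reduce the total rate as well.

\subsection{System Model}

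An encoder broadcasts a message $M=\mathrm g(X^n)$ of rate $R$ to $L$
decoders. The VM is a memoryless channel $p(y_1,\ldots,y_L|x,a)$, and
decoder $l$ outputs $\hat X_l^n=\mathrm h_l(M,Y_l^n)$. For $L=2$, this is
the network of \cite[Fig.~4]{ACSM} with $R_1=R_2=0$.

The decoders must agree on each action without communicating. We therefore
include in the instance a \emph{common measurement} $Z$, possibly constant,
such that $Z=\zeta_1(Y_1)=\cdots=\zeta_L(Y_L)$ for given functions
$\zeta_l$ and every input $(x,a)$. In place of (\ref{eq:action}), we
require
\[
\bA_j=\ell_j(M,\bZ_{<j}).
\]
Every decoder can compute these actions in advance of the round, so they
carry no information from one decoder to another.

\begin{defn}
For $r\in\{1,2,\ldots,\infty\}$, the rate $R^{(r)}$ is the infimum of the
rates achievable with $r$ rounds, in the sense of Definition
\ref{def:region} with (\ref{eq:constraints}) imposed for all $l\in[1,L]$.
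\end{defn}

\subsection{An Upper Bound on the Gain}

\begin{prop}\label{prop:shared-upper}
For every instance with $L$ decoders and every
$r\in\{1,2,\ldots,\infty\}$,
\[
R^{(1)}\le\min\{L,r\}\,R^{(r)}.
\]
\end{prop}

The proof, in Appendix A, gives two non-adaptive codes. One has a separate
refinement layer for each decoder, and the other has a separate description
for each round. Degradedness is not assumed.

\subsection{Example: Degraded Side Information}

Fix integers $k>L\ge2$, and let $q=k^2$. A source symbol consists of $k$
one-bit values $B_t$ and of $q$-bit tags $C_{l,t}$, for $t\in[1,k]$ and
$l\in[1,L]$. All bits are independent and uniform. Decoder $l$ needs any
one value together with its own tag for that value. Its estimate is a
triple $(t,b,c)$, with $d_l=0$ if $(b,c)=(B_t,C_{l,t})$ and $d_l=1$
otherwise. We set $D_l=0$ for all $l$, and all actions have zero cost.

An action is a list $a=(a_1,\ldots,a_{\lambda-1})$ of elements of $[1,k]$,
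where $\lambda\in[1,L]$ is called its \emph{level}. The VM draws a fresh
index $S$, uniform on $[1,k]$, and produces
\[
Z=\bigl(a,\ S,\ C_{\lambda,S},\ (B_{a_l},C_{l,a_l})_{l<\lambda}\bigr),
\qquad
Y_l=\begin{cases}Z,&l\le\lambda,\\ (Z,X),&l>\lambda.\end{cases}
\]
Every decoder other than decoder $\lambda$ thus receives a valid estimate
directly, while decoder $\lambda$ receives the tag of a random value. Since
$Y_1=Z$ and $Y_l$ is a function of $Y_{l+1}$, the side information is
physically degraded.

\begin{prop}\label{prop:shared-example}
For this instance,
\[
R^{(L)}\le\frac kL\qquad\text{and}\qquad k-L\le R^{(1)}\le k-L+1.
\]
\end{prop}

The lower bound is proved in Appendix C. The non-adaptive rate $k-L+1$ is
achieved by always taking the action $(1,\ldots,L-1)$ and broadcasting
$B_L,\ldots,B_k$. For the adaptive code, form groups
$X^{(1)},\ldots,X^{(L)}$ with one sample from each round. The encoder
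broadcasts the $k$ parities
\[
B_t^{(1)}\oplus\cdots\oplus B_t^{(L)},\qquad t\in[1,k],
\]
and the actions are $A^{(j)}=(S^{(1)},\ldots,S^{(j-1)})$. Sample $j$ then
has level $j$. Consider decoder $l$, and put $t=S^{(l)}$. For $j<l$, it
observes all of $X^{(j)}$. For $j>l$, it observes
$(B_t^{(j)},C_{l,t}^{(j)})$, because the $l$th entry of $A^{(j)}$ is $t$.
It therefore has valid estimates for all samples $j\ne l$, and it can solve
parity $t$ for $B_t^{(l)}$. The tag $C_{l,t}^{(l)}$ is part of $Z^{(l)}$,
so its estimate of sample $l$ is valid too. The rate is $k/L$.

\begin{cor}\label{cor:shared}
For every $L\ge1$ and $r\in\{1,2,\ldots,\infty\}$, the supremum of
$R^{(1)}/R^{(r)}$ over all $L$-decoder instances with $0<R^{(r)}<\infty$
equals $\min\{L,r\}$. The supremum is unchanged if the side information is
required to be physically degraded.
\end{cor}
\begin{IEEEproof}
Let $L'=\min\{L,r\}$. Proposition \ref{prop:shared-upper} gives the upper
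bound and settles the case $L'=1$. For $L'\ge2$, take the example with $L'$
decoders and add $L-L'$ copies of the last decoder. By Propositions
\ref{prop:shared-upper} and \ref{prop:shared-example}, we have
$0<R^{(r)}\le k/L'$ and $R^{(1)}/R^{(r)}\ge L'(1-L'/k)$. Now let
$k\to\infty$.
\end{IEEEproof}

\section{Concluding Remarks}

Adaptive actions can be valuable in a memoryless network even when they
cannot be used for signaling. In both examples, a parity ties several
samples together, and adaptation steers the later measurements to the
positions that the earlier ones happened to select. The largest possible
gain is a factor of $r$ on the second hop in the first model, and a factor
of $\min\{L,r\}$ in the second model. These are suprema over instances, and
the examples use distortion functions that admit several valid estimates.
We have not determined whether a gain is possible under Hamming or
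quadratic distortion. Also open is the largest gain in sum-rate in the
three-node network when Node 3 has both side information and a link from
Node 2. For actions based on a common measurement, this would combine the
two models studied here.

\appendices

\section*{Appendix A: Proofs of Propositions \ref{prop:relay-upper} and
\ref{prop:shared-upper}}

We represent the outputs of the VM at time $i$ as a fixed function of
$(X_i,A_i,N_i)$, where the $N_i$ are i.i.d., take finitely many values, and
are independent of $X^n$. For instance, $N_i$ can list one independent
output for each input pair $(x,a)$.

The first lemma is the standard layered code from the achievability proof
of \cite[Theorem 1]{PW}, with $W$ in the role of the action and with one
Wyner--Ziv codebook per decoder (see also \cite[Theorem 3]{CAW} and
\cite[Ch.~11]{EK}).

\begin{lem}\label{lem:layer}
Let $(X,W,U_1,\ldots,U_L)$ take finitely many values, with $X\sim p(x)$,
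and let $A$ be a function of $W$. Given these variables, let
$(Y_1,\ldots,Y_L)$ be distributed as the output of the VM with input
$(X,A)$. For every $\eta>0$ and all large $\nu$, the sequence $X^\nu$ can
be encoded into a base message of rate $I(X;W)+\eta$ and refinement
messages of rates $I(X;U_l|W,Y_l)+\eta$, $l\in[1,L]$, as follows. The base
message specifies a sequence $W^\nu$, and hence all the actions. The base
message, the $l$th refinement message and $Y_l^\nu$ determine a sequence
$U_l^\nu$. With probability at least $1-\eta$, the joint type of
$(X^\nu,W^\nu,U_l^\nu,Y_l^\nu)$ is within $\eta$ in total variation of the
pmf of $(X,W,U_l,Y_l)$.
\end{lem}

The second lemma adapts the argument of \cite[Appendix A]{AS} to rounds and
to a general base layer.

\begin{lem}\label{lem:rounds}
Consider one output sequence $Y^n$ of the VM. Let $M$ take finitely many
values, with $(X^n,M)$ independent of $N^n$. Suppose that $\bA_j$ is a
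function of $W_j$ and that $W_j$ is a function of $(M,\bY_{<j})$. Define
\[
U_j=(M,\bY_{<j},\bX_{>j},\bN_{>j}).
\]
Then:
\begin{enumerate}
\item[(i)] given $(U_j,\bX_j)$, the block $\bY_j$ is distributed as the
output of the VM with input $(\bX_j,\bA_j)$;
\item[(ii)] $(M,Y^n)$ is a function of $(U_j,\bY_j)$;
\item[(iii)] $\sum_j\bigl[I(\bX_j;W_j)+I(\bX_j;U_j|W_j,\bY_j)\bigr]\le
I(X^n;M)$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Claim (i) holds because $U_j$ determines $\bA_j$ and $\bN_j$ is independent
of $(U_j,\bX_j)$. For (ii), starting from $(M,\bY_{<j},\bY_j)$, compute the
actions and outputs of the later rounds in turn, using $\bX_{>j}$ and
$\bN_{>j}$. For (iii), we have
\begin{align*}
I(X^n;M)&\overset{(a)}{=}H(X^n)+H(Y^n|X^n,M)-H(Y^n|M)-H(X^n|M,Y^n)\\
&\overset{(b)}{=}\sum_j\bigl[H(\bX_j)+H(\bY_j|\bX_j,W_j)
-H(\bY_j|M,\bY_{<j})-H(\bX_j|M,Y^n,\bX_{>j})\bigr]\\
&\overset{(c)}{\ge}\sum_j\bigl[H(\bX_j)-I(\bX_j;\bY_j|W_j)
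-H(\bX_j|U_j,\bY_j)\bigr]\\
&\overset{(d)}{=}\sum_j\bigl[I(\bX_j;W_j)+I(\bX_j;U_j|W_j,\bY_j)\bigr].
\end{align*}
Here $(a)$ expands $H(X^n,Y^n|M)$ in two ways. Step $(b)$ uses the chain
rule and the independence of $\bN_j$ from $(X^n,M,\bY_{<j})$. In $(c)$, we
use $H(\bY_j|M,\bY_{<j})\le H(\bY_j|W_j)$. We also drop $\bY_{>j}$ from the
last conditioning and then add $\bN_{>j}$, which is independent of
$(X^n,M,\bY_{<j},\bY_j)$. Step $(d)$ holds because $W_j$ is a function of
$U_j$.
\end{IEEEproof}

All four conversions below have the same form. Start from an adaptive code
of length $n$ that satisfies (\ref{eq:constraints}), with nonempty rounds
of lengths $n_j$. Divide a new source sequence of length $\nu n$ into $\nu$
segments of length $n_j$ for each $j$. Apply Lemma \ref{lem:layer} to the
$\nu$ segments belonging to round $j$, treating a segment as one symbol
$\bX_j$ and using auxiliary variables defined from the adaptive code. The
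resulting code is non-adaptive.

In each case, the cost and each distortion of a segment will be bounded
functions of the variables whose joint type Lemma \ref{lem:layer} controls.
Their means will equal the corresponding totals over round $j$ of the
adaptive code. For small $\eta$ and large $\nu$, the new code therefore
satisfies (\ref{eq:constraints}) with $2\epsilon$ in place of $\epsilon$.
Other block lengths leave fewer than $n$ samples over, which is negligible.
The excess rates due to $\eta$ can be made arbitrarily small and are
omitted, since the regions are closed and $R^{(1)}$ is an infimum.

\emph{Proof of Proposition \ref{prop:relay-upper}(a):} Apply Lemma
\ref{lem:rounds} with $M=(M_1,M_b)$ and $W_j=(M_b,\bY_{<j})$. By (i), the
variables $(\bX_j,W_j,U_j,\bY_j)$ have the form required in Lemma
\ref{lem:layer}. Since $\bY_{<j}$ is a function of
$(M_b,\bX_{<j},\bN_{<j})$,
\begin{equation}
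\sum_jI(\bX_j;W_j)\le\sum_jI(\bX_j;M_b,\bX_{<j},\bN_{<j})
=\sum_jI(\bX_j;M_b|\bX_{<j})\le nR_b.\label{eq:base}
\end{equation}
Thus the base messages fit on the broadcast link. By (iii), the base and
refinement messages together have rate at most $R_1+R_b$ per source sample.
The refinement messages can therefore be split between the rest of the
broadcast link and the link of rate $R_1$.

By (ii), both $\hat X_1^n$ and $M_2$ are functions of $(U_j,\bY_j)$. Node 2
evaluates these functions for each segment of round $j$. It outputs the
$j$th block of the first and sends the second to Node 3. Node 3 reads the
component $M_b$ of the symbol $W_j$ for that segment and outputs the $j$th
block of $\mathrm h_2(M_2,M_b)$. There are at most $r\nu$ segments, so the
second hop has rate at most $r\nu nR_2/(\nu n)=rR_2$.
\hfill$\blacksquare$

\emph{Proof of Proposition \ref{prop:relay-upper}(b):} Let $\tilde M_2$ be
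the message that Node 2 would send if the adaptive code were run on $X^n$
with an independent copy of $N^n$. Then $(X^n,M_b,\tilde M_2)$ has the same
pmf as $(X^n,M_b,M_2)$, and $(X^n,\tilde M_2)$ is independent of $N^n$.
Repeat the previous proof with
\[
M=(M_1,M_b,\tilde M_2),\qquad W_j=(M_b,\tilde M_2,\bY_{<j}).
\]
With $(M_b,\tilde M_2)$ in place of $M_b$, the bound (\ref{eq:base}) becomes
$n(R_b+R_2)$. The bound from (iii) becomes $n(R_1+R_b+R_2)$. Node 3 outputs
the $j$th block of $\mathrm h_2(\tilde M_2,M_b)$, which is a function of
$W_j$, and so the second hop is not used.
\hfill$\blacksquare$

\emph{Proof of Proposition \ref{prop:shared-upper}:} Let the adaptive code
have rate $R$. For each $l$, the block $\bA_j$ is a function of $M$ and the
earlier side information of decoder $l$. Lemma \ref{lem:rounds} thus
applies to $Y_l^n$ with $W_j=\bA_j$, and gives variables $U_{lj}$. Use
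Lemma \ref{lem:layer} with base variable $\bA_j$ and refinement variables
$U_{1j},\ldots,U_{Lj}$. By (i) and (ii), each decoder can evaluate its
original estimate for the segment. By (iii), the rate is
\[
\frac1n\sum_j\Bigl[I(\bX_j;\bA_j)
+\sum_{l=1}^LI(\bX_j;U_{lj}|\bA_j,\bY_{lj})\Bigr]
\le\frac Ln\,I(X^n;M)\le LR.
\]

For finite $r$, we may instead use no refinement and the base variable
$W_j=(M,\bX_{\ne j},\bN_{\ne j})$. This variable determines all outputs of
the VM before round $j$, and hence $\bA_j$. Also, $\bN_j$ is independent of
$(W_j,\bX_j)$, so Lemma \ref{lem:layer} applies. From $(W_j,\bY_{lj})$,
decoder $l$ obtains $\bZ_j$, then all later actions and outputs, and thus
its original estimate. Since
\[
I(\bX_j;W_j)=I(\bX_j;M|\bX_{\ne j},\bN_{\ne j})\le nR
\]
for each $j$, this code has rate at most $rR$.
\hfill$\blacksquare$

\section*{Appendix B: Converse Proof for Proposition
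\ref{prop:relay-example}}

In both examples, $X^n$ is a string of bits. We write $X_\cI$ for its
restriction to a set $\cI$ of bit positions. Let
$\phi(e)=H_2(e)+e\log|\mathcal X|$, where $H_2$ is the binary entropy
function. The symbol $\delta(\epsilon)$ stands for quantities that do not
depend on the code or on $n$ and that vanish as $\epsilon\to0$. Since
$\phi$ is concave and continuous with $\phi(0)=0$, we have
$\sum_i\phi(e_i)\le n\delta(\epsilon)$ whenever the average of the $e_i$ is
at most a fixed multiple of $\epsilon$.

\begin{lem}\label{lem:fano}
Suppose that a random variable $G$ determines sets of positions
$\cJ\subseteq\cI$ and a guess of $X_\cJ$. Let $e_i$ be the probability that
the guess is wrong in some position belonging to sample $i$. Then
\[
H(X_\cI|G)\le\E|\cI|-\E|\cJ|+\sum_i\phi(e_i).
\]
\end{lem}
\begin{IEEEproof}
Given $G$, the bits in $\cI\setminus\cJ$ have entropy at most
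$\E|\cI\setminus\cJ|$. By Fano's inequality, the bits of $\cJ$ in sample
$i$ have conditional entropy at most $\phi(e_i)$.
\end{IEEEproof}

Consider a one-round code that satisfies (\ref{eq:constraints}) for the
instance of Sec.~\ref{sub:tree}. Put $G=(M_1,M_b,S^n)$. This variable
determines $\cP_i=\cP(A_i,S_i)$ and $\cQ_i=\cQ(A_i,S_i)$, and
\[
\gamma:=\frac1n\sum_i\E|\cQ_i|=\frac1n\sum_i\E|\cP_i|\le\Gamma+\epsilon.
\]
Let $B_\cQ$ collect the values indexed by $\cQ_i$ in sample $i$, over all
$i$. Define $B_\cP$ and $C_\cP$ similarly, and let $C^n$ collect all the
tags. Finally, let $T_i$ be the record index in the $i$th estimate of Node
3, and put
\[
p=\frac1n\sum_i\Pr[T_i\notin\cP_i].
\]

We first bound what the messages of Node 1 reveal about $(B_\cQ,C^n)$. We
have
\begin{align}
H(B_\cQ,C^n|G)&\overset{(a)}{\ge}H(X^n|G)-n\delta(\epsilon)\nonumber\\
&\overset{(b)}{\ge}nK(m+q)-n(R_1+R_b)-n\delta(\epsilon)\nonumber\\
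&\overset{(c)}{\ge}n\bigl(m\gamma+qK-\Delta-\delta(\epsilon)\bigr).
\label{eq:full}
\end{align}
Step $(a)$ is Fano's inequality, since $(G,B_\cQ,C^n)$ determines $Y^n$ and
hence Node 2's estimate of all the values. Step $(b)$ holds because $S^n$
is independent of $(X^n,M_1,M_b)$. Step $(c)$ uses the definition of
$\Delta$ and the bound $\gamma\le\Gamma+\epsilon$.

Next we bound $p$. The triple $(G,B_\cQ,C_\cP)$ determines $Y^n$, hence
$M_2$, and hence the estimates of Node 3. Whenever $T_i\notin\cP_i$, the
$i$th estimate contains a guess of a tag that is not in $C_\cP$. Applying
Lemma \ref{lem:fano} to the tags outside $C_\cP$ gives
\begin{align*}
H(B_\cQ,C^n|G)&=H(B_\cQ,C_\cP|G)+H(C^n|G,B_\cQ,C_\cP)\\
&\le n(m+q)\gamma+nq(K-\gamma)-nqp+n\delta(\epsilon).
\end{align*}
Comparison with (\ref{eq:full}) yields
\begin{equation}
qp\le\Delta+\delta(\epsilon).\label{eq:p}
\end{equation}

We now use the assumption that the code has one round. The actions are then
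a function of $X^n$, so the joint pmf of $(X^n,M_1,M_b,A^n,S^n)$ is
unchanged when every bit $S_i$ is complemented. By (\ref{eq:flip}), this
operation exchanges $\cP_i$ and $\cQ_i$ for every $i$. Therefore
\begin{equation}
H(B_\cP,C^n|G)=H(B_\cQ,C^n|G).\label{eq:symmetry}
\end{equation}

The pair $(G,M_2)$ determines the estimates of Node 3. These contain a
guess of one tag in each sample, and of one value in $B_\cP$ whenever
$T_i\in\cP_i$. By Lemma \ref{lem:fano},
\begin{equation}
H(B_\cP,C^n|G,M_2)\le
n\bigl(m\gamma+qK-q-m(1-p)+\delta(\epsilon)\bigr).\label{eq:after}
\end{equation}
Combining (\ref{eq:full}), (\ref{eq:symmetry}) and (\ref{eq:after}), and
then using (\ref{eq:p}), we obtain
\begin{align*}
R_2\ge\frac1nI(M_2;B_\cP,C^n|G)
&\ge m+q-mp-\Delta-\delta(\epsilon)\\
&\ge(m+q)\Bigl(1-\frac\Delta q\Bigr)-\delta(\epsilon).
\end{align*}
Letting $\epsilon\to0$ proves (\ref{eq:tree-conv}), and (\ref{eq:p}) gives
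$\Delta\ge0$. Both inequalities pass to the closure $\cR_1$.
\hfill$\blacksquare$

\section*{Appendix C: Converse Proof for Proposition
\ref{prop:shared-example}}

Consider a one-round code of rate $R$ whose $L$ distortions are all at most
$\epsilon$. The message $M$ determines the actions $A_i$ and their levels
$\lambda_i$. Apart from $(A_i,S_i)$, the measurement $Z_i$ consists of the
bits of $X_i$ in a set of positions determined by $(A_i,S_i)$. Let $\cI_i$
be the set of the remaining positions of sample $i$. Since $S^n$ is
independent of $(X^n,M)$,
\begin{align}
H(X^n|M,Z^n)&=H(X^n|M,S^n)-H(Z^n|M,S^n)\nonumber\\
&\ge n\log|\mathcal X|-nR-\sum_i\bigl(\log|\mathcal X|-\E|\cI_i|\bigr)
=\sum_i\E|\cI_i|-nR.\label{eq:remaining}
\end{align}

For each value of $M$, order the samples by increasing level, breaking ties
by index, and denote this order by $\prec$. Define
\[
G_i=\bigl(M,Z^{n\setminus i},(X_{i'})_{i'\prec i}\bigr),\qquad
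\theta_i=\E|\cI_i|-H(X_i|G_i,Z_i).
\]
The chain rule, applied in the order $\prec$ separately for each value of
$M$, gives $H(X^n|M,Z^n)=\sum_iH(X_i|G_i,Z_i)$. Hence, by
(\ref{eq:remaining}),
\begin{equation}
\sum_i\theta_i\le nR.\label{eq:theta}
\end{equation}

The side information of decoder $\lambda_i$ consists of $Z^n$ and the
samples whose level is less than $\lambda_i$. Its $i$th estimate, which we
denote by $(T_i,\hat B_i,\hat C_i)$, is therefore a function of
$(G_i,Z_i)$. Let $e_i$ be the probability that this estimate is invalid,
and let $p_i=\Pr[T_i\ne S_i]$. A union bound over the decoders gives
$\sum_ie_i\le nL\epsilon$. We bound $\theta_i$ in two ways.

First, if $T_i\ne S_i$, then the tag $C_{\lambda_i,T_i}$ of sample $i$ lies
in $\cI_i$, and $\hat C_i$ is a guess of it. Lemma \ref{lem:fano} gives
\begin{equation}
\theta_i\ge qp_i-\phi(e_i).\label{eq:first}
\end{equation}

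The second bound follows the usual argument for the one-way communication
complexity of indexing (see, e.g., \cite{KNR}). Write
$B_{i,1},\ldots,B_{i,k}$ for the values of sample $i$. Let $F_i$ consist of
$G_i$, all the tags of sample $i$, and the values of sample $i$ whose
indices are listed in $A_i$. Because the code has one round, $(X_i,F_i)$ is
a function of $(X^n,S^{n\setminus i})$ and is thus independent of $S_i$.
Also, $Z_i$ is a function of $(F_i,S_i)$. There are therefore functions
$\tau_s$ and $\beta_s$ of $F_i$, for $s\in[1,k]$, such that
$(T_i,\hat B_i)=(\tau_{S_i},\beta_{S_i})$.

Given $F_i$, guess that $B_{i,s}=\beta_s$ for every $s$ with $\tau_s=s$. By
the independence and uniformity of $S_i$, the expected number of guessed
values is $k(1-p_i)$, and the probability $e_i'$ that some guess is wrong
satisfies
\[
e_i'\le\sum_{s=1}^k\Pr[\tau_s=s,\ \beta_s\ne B_{i,s}]
=k\Pr[T_i=S_i,\ \hat B_i\ne B_{i,S_i}]\le ke_i.
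\]
By Lemma \ref{lem:fano},
\[
H(B_{i,1},\ldots,B_{i,k}|F_i)\le kp_i+\phi(e_i').
\]
Now $F_i$ is determined by $(G_i,Z_i)$ and the tag bits in $\cI_i$. Hence
$H(X_i|G_i,Z_i)$ is at most the expected number of these tag bits plus
$kp_i+\phi(e_i')$. The set $\cI_i$ also contains at least $k-L+1$ value
bits, so
\begin{equation}
\theta_i\ge k-L+1-kp_i-\phi(e_i').\label{eq:second}
\end{equation}

Let $p=\frac1n\sum_ip_i$ and recall that $q=k^2$. Averaging
(\ref{eq:first}) and (\ref{eq:second}) over $i$ and using
(\ref{eq:theta}), we get
\[
R\ge k^2p-\delta(\epsilon),\qquad R\ge k-L+1-kp-\delta(\epsilon).
\]
Add $1/k$ times the first inequality to the second, and let
$\epsilon\to0$. This gives
\[
R\ge\frac{k(k-L+1)}{k+1}=k-L+\frac{L}{k+1}\ge k-L,
\]
as claimed. \hfill$\blacksquare$

\end{document}
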